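\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb R}
\newcommand{\mesh}{\mathcal T}
\newcommand{\poly}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\hh}{\mathsf h}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title[Homogeneous multigrid on locally refined meshes]{Homogeneous multigrid for hybrid discretizations on locally refined polytopal meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65N30, 65N55}

\begin{abstract}
We prove that the homogeneous multigrid V-cycle for hybrid high-order (HHO) discretizations of the Poisson problem converges uniformly on locally refined meshes, once the number $n$ of smoothing steps exceeds a level-independent threshold. The meshes are shape regular, but may be polytopal, non-nested, and strongly graded. We require that each step in the hierarchy changes only cells on the finest scale present, and that these scales decay geometrically. Every fixed degree $p\ge0$ and every Lipschitz polytope is allowed, with no regularity assumption. Smoothing is local, and the contraction number is $O(n^{-s})$ for some $s>0$. The condition on the hierarchy cannot be dropped: for every $p$ there are uniformly shape-regular, nested triangulations of a square on which the two-grid method diverges for any prescribed $n$.
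\\[1ex]\noindent\textsc{Keywords.} Homogeneous multigrid, hybrid high-order methods, local refinement, local smoothing, polytopal meshes.
\end{abstract}

\maketitle

\section{Introduction}

Hybrid methods for elliptic equations, such as hybridizable discontinuous Galerkin (HDG) and hybrid high-order (HHO) methods \cite{DD20}, have unknowns in the cells and on the faces of a mesh. Eliminating the cell unknowns leaves a linear system on the skeleton. A multigrid method for this system is called \emph{homogeneous} if every level carries the same hybrid scheme. The spaces are then not nested and the bilinear forms are not inherited, so the variational theory of multigrid does not apply.

Homogeneous multigrid was analyzed for HDG methods in \cite{LRK22a,LRK22b} and developed for HHO methods in \cite{DHM21a,DHM21b}. Di Pietro, Dong, Kanschat, Matalon, and Rupp \cite{DDKMR24} gave a common theory, based on \cite{BPX91,DGTZ07}, for nested, quasi-uniform, simplicial meshes and degrees $p\ge1$. Under full elliptic regularity, their Theorem~4.1 bounds the contraction number of the V-cycle with $n>2C$ smoothing steps by $C/(n-C)$. Under reduced regularity, they show that the variable V-cycle is a uniform preconditioner. Badia and Manyer \cite{BM26} obtained uniform convergence on agglomerated polytopal meshes, again assuming quasi-uniformity and full regularity. For nonconforming finite elements on uniformly refined meshes, Brenner \cite{Bre04} had shown that the standard V-cycle with enough smoothing steps does not need full regularity.

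These results exclude locally refined meshes, although such meshes are the usual remedy for a lack of regularity. Multigrid with local smoothing is well understood for conforming elements \cite{BP93,CNX12}. It has been carried over to nonconforming and hybrid schemes by passing to conforming spaces on the coarse levels \cite{XCH13,LX16}. We know of no convergence result for the homogeneous V-cycle on such meshes.

This paper provides one. Theorem~\ref{TH:main} gives the contraction number
\[
 \delta=\frac{C_*}{n^s-C_*}\qquad\text{for } n^s>2C_*,
\]
where $s>0$ and $C_*$ depend neither on the number of levels nor on the ratio of the largest to the smallest cell. We work with shape-regular polytopal meshes, which need not be nested and may have small or non-planar faces. The domain is any Lipschitz polytope, and the lowest order $p=0$ is included. The structural requirement is that each step in the hierarchy changes only cells on the finest scale present, with geometrically decaying scales. Every adaptive mesh obtained by shape-regular bisection has such a hierarchy. Only faces near the finest scale are smoothed, so that for fixed $n$ and a bounded number of unknowns per cell the cycle has linear cost, apart from the coarsest solve. On quasi-uniform meshes the same proof gives $s=\alpha$, the regularity index of the domain (Theorem~\ref{TH:quasi}). This is the rate found in \cite{Bre02,Bre04}, and for $\alpha=1$ it is the bound of \cite{DDKMR24}.

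Some requirement on the hierarchy is necessary. Theorem~\ref{TH:div} shows that if a graded mesh is refined everywhere, then even the two-grid method on a square can diverge, for any prescribed $n$. Thus quasi-uniformity cannot simply be deleted from the theorem in \cite{DDKMR24}.

The proof has two parts. The first is a fractional regularity estimate for the discrete problem that is uniform on graded meshes. It replaces the usual duality argument. We obtain it by applying the perturbation idea of Meyers and \v Sne\u\i berg \cite{Mey63,Sne74} to an auxiliary space preconditioner in the sense of \cite{Xu96}. The second is a recursion that bounds fractional norms of the residuals in the V-cycle by the energy removed in the smoothing steps. The exponent $s$ and the threshold for $n$ are not explicit, and they may depend on $p$.

Sections~\ref{SEC:pb} and~\ref{SEC:methods} introduce the problem and the assumptions. Section~\ref{SEC:results} states the algorithm and the results, and Section~\ref{SEC:analysis} contains the convergence analysis. Sections~\ref{SEC:hho} and~\ref{SEC:inj} verify the assumptions for HHO methods and their injection operators. The counterexample is constructed in Section~\ref{SEC:div}.

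\section{Problem formulation and notation}\label{SEC:pb}

Let $\Omega\subset\IR^d$, $d\ge2$, be a bounded Lipschitz polytope. We consider the problem
\begin{equation}
 -\Delta u=f\quad\text{in }\Omega,\qquad u\in H^1_0(\Omega),
\end{equation}
and write $u=Gf$. The inner product and norm of $L^2(X)$ are $(\cdot,\cdot)_X$ and $\|\cdot\|_X$. For $-1\le t\le1$, let $\HH^t$ be the space with norm $\|v\|_t=\|(-\Delta)^{t/2}v\|_\Omega$, defined through the Dirichlet Laplacian. Thus $\HH^0=L^2(\Omega)$, $\HH^1=H^1_0(\Omega)$ with $\|v\|_1=\|\nabla v\|_\Omega$, and $\HH^{-t}$ is the dual of $\HH^t$. For $t\in[0,1]\setminus\{\frac12\}$ we have $\HH^t=H^t_0(\Omega)$. Sobolev--Slobodeckij norms on $\Omega$ are written $\|\cdot\|_{H^t}$.

The regularity estimate
\begin{equation}\label{EQ:reg}
 \|Gf\|_{H^{1+\alpha}}\le c_\alpha\|f\|_{\alpha-1}\qquad\forall f\in\HH^{\alpha-1}
\end{equation}
holds for all $\alpha\in[0,\frac12)$ on every bounded Lipschitz domain \cite{JK95}. Our main theorem uses it only for $\alpha\le\frac14$.

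The spaces $\HH^t$, the $L^2$ spaces weighted by powers of a fixed positive function, and their products are Hilbert scales. If a linear map between two such scales has norms $C_0$ and $C_1$ at two pairs of indices, then its norm at the interpolated indices is at most $C_0^{1-\theta}C_1^\theta$. We refer to this fact as \emph{interpolation}.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\Omega$, the Sobolev exponents, the polynomial degree, and the constants in the assumptions. In particular, $C$ is independent of the level, the number of levels, and the number of smoothing steps. We write $A\simeq B$ if $A\lesssim B\lesssim A$.

\section{Discontinuous skeletal methods}\label{SEC:methods}

\subsection{Assumptions on the meshes}
Let $\mesh_0,\dots,\mesh_L$ be partitions of $\Omega$ into connected, open Lipschitz polytopes $T$, with diameters $h_T$ and outer normals $\nu$. The skeleton of each mesh is partitioned, up to null sets, into faces. A face is a finite union of planar pieces. It lies either in $\partial\Omega$ or in the boundaries of exactly two cells. Shape regularity means that the following holds with a fixed $\varrho\in(0,1)$.
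\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item\label{M1} Each cell $T$ contains a ball of radius $\varrho h_T$, and all $v\in H^1(T)$ satisfy
\[
 \varrho\min_{c\in\IR}\|v-c\|_T\le h_T\|\nabla v\|_T,\qquad
 \varrho h_T\|v\|_{\partial T}^2\le\|v\|_T^2+h_T^2\|\nabla v\|_T^2 .
\]
\item\label{M2} For each $\ell$ there is a $1$-Lipschitz function $g_\ell$ on $\overline\Omega$ with $\varrho h_T\le g_\ell\le h_T$ on every $T\in\mesh_\ell$.
\end{enumerate}
Condition \ref{M1} holds for cells that are uniformly star-shaped with respect to a ball. Together with the isoperimetric inequality it gives $|T|\simeq h_T^d$ and $|\partial T|\simeq h_T^{d-1}$. It also gives $h_T^{1/2}\|w\|_{\partial T}\lesssim\|w\|_T$ for polynomials $w$ of bounded degree. Condition \ref{M2} says that nearby cells have comparable size. It holds for every shape-regular conforming triangulation, however graded: interpolate the local mesh size linearly between the vertices and rescale.

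The levels are linked by numbers $h_\ell>0$ and constants $\gamma\in(0,1)$, $\kappa\ge1$.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item\label{H1} We have $h_T\ge h_\ell$ for all $T\in\mesh_\ell$, and $h_\ell\le\gamma h_{\ell-1}$ for $\ell\ge1$.
\item\label{H2} For $\ell\ge1$, every cell $T\in\mesh_{\ell-1}\cup\mesh_\ell$ with $h_T>\kappa h_\ell$ belongs to both meshes and has the same faces in both.
\end{enumerate}
Note that $h_\ell$ measures the \emph{smallest} cells on level $\ell$. The cells with $h_T\le\kappa h_\ell$ cover the same region in $\mesh_{\ell-1}$ and $\mesh_\ell$, and no relation between the two meshes is assumed there. We call the hierarchy \emph{quasi-uniform} if $h_T\le\kappa h_\ell$ for all $\ell$ and all $T\in\mesh_\ell$.

\begin{remark}[Adaptive meshes]
Let $\mesh_L$ satisfy \ref{M2} and arise from an initial mesh by recursive subdivision, for example by bisection, red refinement, or octree refinement. Suppose that all cells and their ancestors are convex and uniformly shape regular, and that those of generation $j\le L$ have diameter $\simeq\gamma^j$. Define $\mesh_\ell$ by replacing each cell of generation greater than $\ell$ by its ancestor of generation $\ell$. Take the intersections of neighboring cell boundaries as interior faces. Then \ref{M2} holds with a multiple of $\max\{g_L,\gamma^\ell\}$, and \ref{H1} holds with $h_\ell=c\gamma^\ell$. If $\kappa$ is large enough, a cell with $h_T>\kappa h_\ell$ and its neighbors all have generation less than $\ell-1$. This gives \ref{H2}.
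\end{remark}

\subsection{Assumptions on discontinuous skeletal methods}
Each face $F$ carries a finite-dimensional space $M_F\subset L^2(F)$ that contains the constants and the components of $\nu|_F$. For a planar face one may take $M_F=\poly_p(F)$, $p\ge0$. Let $M_{\partial T}$ be the product of the spaces $M_F$ over the faces of $T$. Let $M_\ell$ be their product over the interior faces of $\mesh_\ell$, extended by zero to $\partial\Omega$. The facewise $L^2$ projections are denoted by $\pi_F$, $\pi_T$, and $\pi_\ell\colon H^1_0(\Omega)\to M_\ell$.

The condensed bilinear form is $a_\ell=\sum_{T\in\mesh_\ell}a_T$, with symmetric forms $a_T$ on $M_{\partial T}$. The cells retained by \ref{H2} have the same $M_{\partial T}$ and $a_T$ on both levels. Let $\bar\mu_T$ be the mean of $\mu$ over $\partial T$. We assume stability and exactness for affine functions: for all $\mu\in M_{\partial T}$,
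\begin{align}
 a_T(\mu,\mu)&\simeq|\mu|_T^2:=h_T^{-1}\|\mu-\bar\mu_T\|_{\partial T}^2,\tag{HM1}\label{HM1}\\
 a_T(\pi_Tq,\mu)&=(\mu,\nabla q\cdot\nu)_{\partial T}\qquad\forall q\in\poly_1(T).\tag{HM2}\label{HM2}
\end{align}

\subsection{Operators for the multigrid method and analysis}
For an interior face $F$ between $T$ and $T'$, set $h_F=\min\{h_T,h_{T'}\}$. By \ref{M2}, both diameters are at most $h_F/\varrho$. Let $\hh$ be the function equal to $h_F$ on faces and to $h_T$ in cells. Define
\[
 \langle\rho,\mu\rangle_\ell=\sum_Fh_F(\rho,\mu)_F,\qquad\langle A_\ell\rho,\mu\rangle_\ell=a_\ell(\rho,\mu),
\]
with associated norms $\|\cdot\|_\ell$ and $\|\cdot\|_{a_\ell}$. A prime denotes the adjoint with respect to $\langle\cdot,\cdot\rangle_\ell$ and $(\cdot,\cdot)_\Omega$. The operator $A_\ell$ is positive definite by \eqref{HM1}, and we put $\|r\|_{*,\ell}^2=\langle A_\ell^{-1}r,r\rangle_\ell$. From \eqref{HM1} and duality,
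\begin{equation}\label{EQ:inverse}
 \|\mu\|_{a_\ell}\lesssim\|\hh^{-1}\mu\|_\ell,\qquad\|\hh r\|_\ell\lesssim\|r\|_{*,\ell}.
\end{equation}

For a skeletal function $\mu$, let $[\mu]_t$ equal $\mu$ on the faces with $h_F\le t$ and zero on the others. When levels $\ell-1$ and $\ell$ are compared, we call a face \emph{small} if $h_F\le\kappa h_\ell$ and \emph{large} otherwise. On both levels we write
\[
 \mu^\bullet=[\mu]_{\kappa h_\ell},\qquad\mu^\circ=\mu-\mu^\bullet .
\]
By \ref{H2}, the large faces, their weights, and their adjacent cells are common to the two levels. Hence $\mu^\circ$ can be regarded as an element of either space.

\subsection{Assumptions on injection operators}
The linear operators $I_\ell\colon M_{\ell-1}\to M_\ell$ satisfy, with a fixed $\kappa'\ge\kappa$,
\begin{gather}
 (I_\ell\eta)^\circ=\eta^\circ,\qquad\|(I_\ell\eta)^\bullet\|_\ell\lesssim\|[\eta]_{\kappa'h_\ell}\|_{\ell-1},\tag{IA1}\label{IA1}\\
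 \|\pi_\ell v-I_\ell\pi_{\ell-1}v\|_\ell\lesssim h_\ell^{1+t}\|v\|_{H^{1+t}},\tag{IA2}\label{IA2}
\end{gather}
for all $\eta\in M_{\ell-1}$, $t\in[0,1]$, and $v\in H^1_0(\Omega)\cap H^{1+t}(\Omega)$.

\begin{remark}
In the setting of \cite{DDKMR24} there are no large faces, and $I_\ell$ is assumed to be bounded and exact on continuous piecewise linear functions. This implies \eqref{IA1}. It also implies \eqref{IA2}: subtract a coarse Scott--Zhang interpolant from $v$ and use the trace inequality.
\end{remark}

\section{Multigrid algorithm and abstract convergence results}\label{SEC:results}

\subsection{Multigrid algorithm}
Fix the number $n\ge1$ of smoothing steps and set
\[
 m=\max\{\kappa,\sqrt n\}.
\]
On each level $\ell\ge1$, choose a set of \emph{active} interior faces that contains all those with $h_F\le mh_\ell$. Let $M_\ell^{\rm act}$ be the space of functions supported on them. The smoother is a linear operator $R_\ell$ on $M^{\rm act}_\ell$, extended by zero on the other faces. For $R\in\{R_\ell,R_\ell'\}$ and $r\in M_\ell^{\rm act}$ we assume
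\begin{equation}\tag{SM}\label{SM}
 \|\hh r\|_\ell^2\lesssim2\langle r,Rr\rangle_\ell-a_\ell(Rr,Rr),\qquad\|\hh^{-1}Rr\|_\ell\lesssim\|\hh r\|_\ell .
\end{equation}
Richardson and Gauss--Seidel smoothers are discussed in Section~\ref{SEC:smoothers}. As in \cite{BPX91}, let $R^i_\ell=R_\ell$ for odd $i$ and $R^i_\ell=R_\ell'$ for even $i$.

Set $B_0=A_0^{-1}$. For $\ell\ge1$ and $r\in M_\ell$, define $B_\ell r=y^n$ by the following steps, with $x^0=0$.
\begin{enumerate}
\item $x^i=x^{i-1}+R_\ell^i(r-A_\ell x^{i-1})$ for $i=1,\dots,n$.
\item $y^0=x^n+I_\ell B_{\ell-1}I_\ell'(r-A_\ell x^n)$.
\item $y^i=y^{i-1}+R_\ell^{n+i}(r-A_\ell y^{i-1})$ for $i=1,\dots,n$.
\end{enumerate}
The operator $B_\ell$ is symmetric. If all faces are active, this is the standard V-cycle of \cite{DDKMR24}.

\subsection{Main convergence results}

\begin{theorem}\label{TH:main}
Assume \ref{M1}, \ref{M2}, \ref{H1}, \ref{H2}, \eqref{HM1}, \eqref{HM2}, \eqref{IA1}, \eqref{IA2}, and \eqref{SM}. There are $s\in(0,\frac14]$ and $C_*>0$, depending only on $\Omega$ and the constants in these assumptions, such that for all $L\ge0$, $n\ge1$, and $\mu\in M_L$,
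\begin{equation}\label{EQ:main}
 |a_L(\mu-B_LA_L\mu,\mu)|\le C_*n^{-s}\,a_L(B_LA_L\mu,\mu).
\end{equation}
In particular, if $n^s>2C_*$, then
\begin{equation}\label{EQ:contraction}
 |a_L(\mu-B_LA_L\mu,\mu)|\le\delta\,a_L(\mu,\mu),\qquad\delta=\frac{C_*}{n^s-C_*}<1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{TH:quasi}
Assume in addition that the hierarchy is quasi-uniform and that \eqref{EQ:reg} holds for some $\alpha\in(0,1]$. Then \eqref{EQ:main} and \eqref{EQ:contraction} hold with $s=\alpha$ and a constant $C_*$ that also depends on $\alpha$ and $c_\alpha$.
\end{theorem}

\begin{proposition}\label{PR:cost}
Assume \ref{M1}, \ref{H1}, and \ref{H2}. Suppose that $\dim M_{\partial T}$ is uniformly bounded and that only the faces with $h_F\le mh_\ell$ are active. Then
\[
 \sum_{\ell=1}^L\dim M_\ell^{\rm act}\lesssim(1+\log n)\,\#\mesh_L .
\]
\end{proposition}

With the smoothers and injections of Sections~\ref{SEC:hho} and~\ref{SEC:inj}, and with vectors updated in place, the work on level $\ell$ involves only active faces and their neighbors. One cycle then costs $O(n(1+\log n)\#\mesh_L)$ operations plus the solve on level $0$.

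The last result concerns the HHO method of Section~\ref{SEC:hho} with $M_F=\poly_p(F)$. The injection is the averaged higher-order reconstruction $I^3_\ell$ of \cite{DDKMR24}, that is, the second line of \eqref{EQ:injection} applied on all faces.

\begin{theorem}\label{TH:div}
Let $\Omega=(-1,1)^2$, $p\ge0$, and $\Lambda>2$. There are uniformly shape-regular, conforming triangulations $\mesh_0^N$, $N\ge1$, with the following property. Let $\mesh_1^N$ be obtained from $\mesh_0^N$ by a suitable number of uniform red refinements, independent of $N$. Then, for every fixed $n$ and all smoothers that act on all faces and satisfy \eqref{SM} uniformly in $N$,
\[
 \liminf_{N\to\infty}\lambda_{\max}(B_1A_1)\ge\Lambda .
\]
In particular, the two-grid iteration diverges for large $N$.
\end{theorem}

\section{Convergence analysis}\label{SEC:analysis}

The assumptions of Theorem~\ref{TH:main} hold throughout this section. In Sections~\ref{SEC:cons} and~\ref{SEC:dreg} the level is fixed, and we omit its index from operators and bilinear forms.

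\subsection{Consistency and lifting}\label{SEC:cons}
For $v\in H^1(T)$, let $\xi_T$ be the mean of $\nabla v$ on $T$ and set $\osc_T(v)=\|\nabla v-\xi_T\|_T$. Let $q_T$ be the affine function with gradient $\xi_T$ and the same mean as $v$. By \ref{M1} and \eqref{HM1},
\begin{equation}\label{EQ:local}
 \|v-q_T\|_T+h_T^{1/2}\|v-q_T\|_{\partial T}\lesssim h_T\osc_T(v),\qquad
 a_T(\pi_Tv,\pi_Tv)\lesssim\|\nabla v\|_T^2 .
\end{equation}
We define the consistency error
\[
 e_T(v,\phi)=a_T(\pi_Tv,\pi_T\phi)-(\nabla v,\nabla\phi)_T .
\]
We also need a substitute for $\pi$ that is defined on $L^2(\Omega)$. Let $\Pi^j$ be the cellwise $L^2$ projection onto $\poly_j$, and let $\avg\cdot$ be the average of the two traces on an interior face. Set
\[
 Q\colon L^2(\Omega)\to M_\ell,\qquad(Q\phi)|_F=\pi_F\avg{\Pi^1\phi}.
\]
The trace inequality for polynomials gives $\|Q\phi\|_\ell\lesssim\|\phi\|_\Omega$.

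\begin{lemma}\label{LEM:cons}
For $v,\phi\in H^1(T)$ we have
\begin{equation}\label{EQ:eT}
 |e_T(v,\phi)|\lesssim\osc_T(v)\osc_T(\phi).
\end{equation}
For $t\in[0,1]$, $v\in H^1_0(\Omega)\cap H^{1+t}(\Omega)$, and $\zeta\in M_\ell$, we have
\begin{gather}
 \sum_Th_T^{-2t}\osc_T(v)^2\lesssim\|v\|_{H^{1+t}}^2,\label{EQ:osc}\\
 \|\hh^{-1-t}(Q-\pi)v\|_\ell\lesssim\|v\|_{H^{1+t}},\label{EQ:Qpi}\\
 |a(\pi v,\zeta)|\lesssim\|v\|_{H^{1+t}}\|\hh^{t-1}\zeta\|_\ell .\label{EQ:patch}
\end{gather}
\end{lemma}

\begin{proof}
For affine $q$ we have $\nabla q\cdot\nu\in M_{\partial T}$. Hence \eqref{HM2} and the divergence theorem give $e_T(q,\phi)=0$. We may therefore subtract affine functions from both arguments of $e_T$, and \eqref{EQ:eT} follows from \eqref{EQ:local}.

We prove \eqref{EQ:osc} together with
\begin{equation}\label{EQ:jumps}
 \sum_Fh_F^{1-2t}|F|\,|\xi_T-\xi_{T'}|^2\lesssim\|v\|_{H^{1+t}}^2,
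\end{equation}
where $T$ and $T'$ are the cells adjacent to the interior face $F$. For $t=0$ both bounds are immediate. For $t=1$ they follow by applying \ref{M1} to $\nabla v$. For $0<t<1$, let
\[
 W(T,T')=\int_T\int_{T'}\frac{|\nabla v(x)-\nabla v(y)|^2}{|x-y|^{d+2t}}\,dy\,dx .
\]
Jensen's inequality gives $\osc_T(v)^2\lesssim h_T^{2t}W(T,T)$, and $|\xi_T-\xi_{T'}|^2\lesssim h_T^{2t-d}W(T,T')$ for adjacent cells. Since $|\partial T\cap\partial T'|\lesssim h_T^{d-1}$, summation yields both bounds.

On an interior face, $(Q-\pi)v=\pi_F\avg{\Pi^1v-v}$. On $T$ we have $\Pi^1v-v=\Pi^1(v-q_T)-(v-q_T)$. So \eqref{EQ:Qpi} follows from \eqref{EQ:local} and \eqref{EQ:osc}. Finally, \eqref{HM2} gives
\[
 a(\pi v,\zeta)=\sum_Ta_T(\pi_T(v-q_T),\zeta)+\sum_F(\zeta,(\xi_T-\xi_{T'})\cdot\nu_T)_F .
\]
The terms of the first sum are $\lesssim\osc_T(v)h_T^{-1/2}\|\zeta\|_{\partial T}$. The Cauchy--Schwarz inequality, \eqref{EQ:osc}, and \eqref{EQ:jumps} prove \eqref{EQ:patch}.
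\end{proof}

By \eqref{EQ:local}, \eqref{EQ:inverse}, and \eqref{EQ:Qpi} with $t=0$, we have
\begin{equation}\label{EQ:Qstab}
 \|Qv\|_a\lesssim\|v\|_1\qquad\forall v\in H^1_0(\Omega).
\end{equation}

\begin{lemma}[Lifting]\label{LEM:lift}
There is a linear map $J\colon M_\ell\to H^1_0(\Omega)$ such that
\begin{align}
 \|J\mu\|_1+\|\hh^{-1}(\mu-\pi J\mu)\|_\ell&\lesssim\|\mu\|_a,\label{EQ:J1}\\
 \|J\mu\|_\Omega+\|\hh\nabla J\mu\|_\Omega+\|\mu-\pi J\mu\|_\ell&\lesssim\|\mu\|_\ell .\label{EQ:J0}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal N(T)$ be the set of cells at distance at most $\varrho h_T/2$ from $T$. By \ref{M2}, these cells have diameter $\simeq h_T$. By \ref{M1}, the sets $\mathcal N(T)$ have bounded cardinality and bounded overlap.

Let $w\in BV(\IR^d)$ equal $\bar\mu_T$ on each cell $T$ and zero outside $\Omega$. Put $\epsilon=\varrho g_\ell/4$, and let $\mathcal B_x$ be the ball with center $x$ and radius $2\epsilon(x)$. The jump of $w$ is at most $|\mu-\bar\mu_T|+|\mu-\bar\mu_{T'}|$ on an interior face, and its modulus is $|\mu-\bar\mu_T|$ on a boundary face. Therefore the total variation satisfies
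\begin{equation}\label{EQ:BV}
 |Dw|(\mathcal B_x)\lesssim h_T^{d/2}\sum_{T'\in\mathcal N(T)}|\mu|_{T'}\qquad\forall x\in T .
\end{equation}
Let $\psi_t$ be a standard mollifier of radius $t$. For $x\in\overline\Omega$, set
\[
 v(x)=(\psi_{\epsilon(x)}*w)(x),\qquad\chi(x)=\min\Big\{1,\frac{\dist(x,\partial\Omega)}{\epsilon(x)}\Big\},\qquad J\mu=\chi v .
\]
The function $J\mu$ is Lipschitz and vanishes on $\partial\Omega$.

The derivatives of $(\psi_t*w)(x)$ in $x$ and $t$ are bounded by $Ct^{-d}$ times the variation of $w$ on the ball of radius $t$ about $x$. Since $\epsilon$ is Lipschitz, $|\nabla v(x)|\lesssim h_T^{-d}|Dw|(\mathcal B_x)$ for almost all $x\in T$. If $\chi(x)<1$, a fixed fraction of $\mathcal B_x$ lies outside the Lipschitz domain $\Omega$, where $w=0$. The Poincar\'e inequality in $BV(\mathcal B_x)$ then gives $|v(x)|\lesssim h_T^{1-d}|Dw|(\mathcal B_x)$. As $|\nabla\chi|\lesssim h_T^{-1}$, we conclude from \eqref{EQ:BV} that $\|\nabla J\mu\|_T\lesssim\sum_{T'\in\mathcal N(T)}|\mu|_{T'}$.

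On the ball of radius $\varrho h_T/2$ concentric with the one in \ref{M1}, we have $J\mu=\bar\mu_T$. Hence \ref{M1} gives $\|J\mu-\bar\mu_T\|_{\partial T}\lesssim h_T^{1/2}\|\nabla J\mu\|_T$, and so
\[
 \|\nabla J\mu\|_T^2+h_T^{-1}\|\mu-J\mu\|_{\partial T}^2\lesssim\sum_{T'\in\mathcal N(T)}|\mu|_{T'}^2 .
\]
Summation proves \eqref{EQ:J1}. For \eqref{EQ:J0}, multiply by $h_T^2$ before summing, and note that
\[
 \|J\mu\|_T^2\lesssim h_T^d\max_{T'\in\mathcal N(T)}|\bar\mu_{T'}|^2\lesssim\sum_{T'\in\mathcal N(T)}h_{T'}\|\mu\|_{\partial T'}^2 .\qedhere
\]
\end{proof}

\subsection{Discrete regularity}\label{SEC:dreg}
For $t\in[0,1]$, let $Y^t=\HH^{t-1}\times M_\ell$ with the norm
\[
 \|(f,y)\|_{Y^t}^2=\|f\|_{t-1}^2+\|\hh^{1-t}y\|_\ell^2 .
\]
We measure residuals $r\in M_\ell$ by
\[
 N_{\ell,t}(r)=N_t(r)=\|Er\|_{Y^t},\qquad\text{where } Er=(Q'r,r).
\]
The adjoint of $E\colon M_\ell\to Y^0$ is $E^*(f,y)=QGf+\hh^2y$. If \eqref{EQ:reg} holds with $\alpha=t$, then \eqref{EQ:Qpi} shows that $U=Gf$ and $z=(Q-\pi)U+\hh^2y$ satisfy
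\begin{equation}\label{EQ:split}
 E^*(f,y)=\pi U+z,\qquad\|U\|_{H^{1+t}}+\|\hh^{-1-t}z\|_\ell\lesssim\|(f,y)\|_{Y^t}.
\end{equation}

\begin{lemma}\label{LEM:norms}
For $r\in M_\ell$ and $t\in[0,1]$,
\[
 N_0(r)\simeq\|r\|_{*,\ell},\qquad N_t(r)\lesssim N_0(r)^{1-t}\|r\|_\ell^t\le h_\ell^{-t}N_0(r).
\]
\end{lemma}

\begin{proof}
The bound $N_0(r)\lesssim\|r\|_{*,\ell}$ follows from \eqref{EQ:Qstab} and \eqref{EQ:inverse}. Conversely, \eqref{EQ:J1} and \eqref{EQ:Qpi} give
\begin{equation}\label{EQ:QJ}
 \|\hh^{-1}(\mu-QJ\mu)\|_\ell\lesssim\|\mu\|_a .
\end{equation}
Hence $\langle r,\mu\rangle_\ell=(Q'r,J\mu)_\Omega+\langle r,\mu-QJ\mu\rangle_\ell\lesssim N_0(r)\|\mu\|_a$. The remaining bounds follow from H\"older's inequality $N_t\le N_0^{1-t}N_1^t$, from $N_1(r)\lesssim\|r\|_\ell$, and from $\hh\ge h_\ell$.
\end{proof}

\begin{lemma}[Discrete regularity]\label{LEM:dreg}
There is $s\in(0,\frac14]$, independent of the level, such that for every $r\in M_\ell$ there are $U\in H^1_0(\Omega)\cap H^{1+s}(\Omega)$ and $z\in M_\ell$ with
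\[
 A^{-1}r=\pi U+z,\qquad\|U\|_{H^{1+s}}+\|\hh^{-1-s}z\|_\ell\lesssim N_s(r).
\]
Under the assumptions of Theorem~\ref{TH:quasi}, the same holds with $s=\alpha$.
\end{lemma}

\begin{proof}
Let $P=E^*E$. Then $\langle Pr,r\rangle_\ell=N_0(r)^2\simeq\langle A^{-1}r,r\rangle_\ell$. So $AP$ is self-adjoint in the inner product of $N_0$, with eigenvalues in a level-independent interval $[c_1,c_2]$, $0<c_1<c_2$. Put $\tilde r=(AP)^{-1}r$. Since $A^{-1}r=E^*(E\tilde r)$, by \eqref{EQ:split} it suffices to prove
\begin{equation}\label{EQ:goal}
 N_s(\tilde r)\lesssim N_s(r).
\end{equation}

\emph{Step 1: the operator $Z=EAE^*$ is uniformly bounded on $Y^\beta$, $\beta=\frac14$.} Let $\|(f,y)\|_{Y^\beta}=1$, and write $\mu=E^*(f,y)=\pi U+z$ as in \eqref{EQ:split}. By \eqref{EQ:patch} and \eqref{HM1},
\begin{equation}\label{EQ:step1}
 |a(\mu,\zeta)|\lesssim\|\hh^{\beta-1}\zeta\|_\ell\qquad\forall\zeta\in M_\ell .
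\end{equation}
This means that $\|\hh^{1-\beta}A\mu\|_\ell\lesssim1$.

To bound $Q'A\mu$, let $\phi\in H^1_0(\Omega)$ and $v=JQ\phi$. For $t\in[0,1]$ we have
\begin{equation}\label{EQ:JQ}
 \|\hh^{t-1}(Q\phi-\pi v)\|_\ell+\|\hh^t\nabla v\|_\Omega+\|v\|_{1-t}\lesssim\|\phi\|_{1-t}.
\end{equation}
Indeed, the case $t=0$ follows from \eqref{EQ:J1} and \eqref{EQ:Qstab}, the case $t=1$ follows from \eqref{EQ:J0}, and the other cases follow by interpolation. Now
\[
 (Q'A\mu,\phi)_\Omega=a(\mu,Q\phi-\pi v)+a(z,\pi v)+\sum_Te_T(U,v)+(\nabla U,\nabla v)_\Omega .
\]
The first term is bounded by \eqref{EQ:step1}. The second and third are $\lesssim\|\hh^\beta\nabla v\|_\Omega$, by \eqref{EQ:local}, \eqref{EQ:eT}, and \eqref{EQ:osc}. The last is at most $\|f\|_{\beta-1}\|v\|_{1-\beta}$, because $U=Gf$. By \eqref{EQ:JQ} with $t=\beta$, we obtain $\|Q'A\mu\|_{\beta-1}\lesssim1$.

\emph{Step 2: general meshes.} On $Y^0$, the operator $Z$ is self-adjoint and of finite rank. Its nonzero eigenvalues are those of $AP$. Let $Z_j=(1-Z/c_2)^jZ$ and $\rho=1-c_1/c_2\in(0,1)$. The spectral theorem and Step~1 give
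\[
 \|Z_j\|_{Y^0\to Y^0}\le c_2\rho^j,\qquad\|Z_j\|_{Y^\beta\to Y^\beta}\le C^{j+1},
\]
with $C$ independent of the level. Choose $\theta\in(0,1)$ such that $\rho_1=\rho^{1-\theta}C^\theta<1$, and put $s=\theta\beta$. Interpolation yields $\|Z_j\|_{Y^s\to Y^s}\lesssim\rho_1^j$. For $x\in[c_1,c_2]$ we have
\[
 x^{-1}=c_2^{-2}\sum_{j\ge0}(j+1)(1-x/c_2)^jx .
\]
Apply this identity to $AP$ and use $E\,AP=ZE$. We obtain $E\tilde r=c_2^{-2}\sum_{j\ge0}(j+1)Z_jEr$, which proves \eqref{EQ:goal}.

\emph{Step 3: quasi-uniform meshes.} Write $Pr=\pi U+z$ as in \eqref{EQ:split}, with $t=\alpha$ and $U=GQ'r$. For $\mu\in M_\ell$ and $v=J\mu$ we have $\langle r,Qv\rangle_\ell=(\nabla U,\nabla v)_\Omega$. Hence
\[
 \langle r-APr,\mu\rangle_\ell=\langle r,\mu-Qv\rangle_\ell-\sum_Te_T(U,v)-a(\pi U,\mu-\pi v)-a(z,\mu).
\]
Since $\hh\simeq h_\ell$, each term is $\lesssim h_\ell^\alpha N_\alpha(r)\|\mu\|_a$, by \eqref{EQ:QJ}, Lemma~\ref{LEM:cons}, \eqref{EQ:J1}, and \eqref{EQ:inverse}. Lemma~\ref{LEM:norms} now gives
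\[
 N_\alpha(\tilde r-r)\lesssim h_\ell^{-\alpha}N_0(\tilde r-r)\simeq h_\ell^{-\alpha}N_0(r-APr)\lesssim N_\alpha(r).
\]
This is \eqref{EQ:goal} with $s=\alpha$.
\end{proof}

From now on, $s$ is the exponent of Lemma~\ref{LEM:dreg}. The rest of the proof is the same for Theorems~\ref{TH:main} and~\ref{TH:quasi}.

\subsection{Comparison of consecutive levels}
Let $\ell\ge1$ and $r\in M_\ell$. By \eqref{IA1} and duality,
\begin{equation}\label{EQ:restrict}
 I_\ell'r=r^\circ+I_\ell'r^\bullet,\qquad I_\ell'r^\bullet=[I_\ell'r^\bullet]_{\kappa'h_\ell},\qquad\|I_\ell'r^\bullet\|_{\ell-1}\lesssim\|r^\bullet\|_\ell .
\end{equation}

\begin{lemma}\label{LEM:transfer}
For $r\in M_\ell$,
\[
 |N_{\ell,s}(r)-N_{\ell-1,s}(I_\ell'r)|\lesssim h_\ell^{1-s}\|r^\bullet\|_\ell\le N_{\ell,s}(r).
\]
\end{lemma}

\begin{proof}
The second inequality holds because $\hh\ge h_\ell$. By \eqref{EQ:restrict}, both $\|\hh^{1-s}r\|_\ell$ and $\|\hh^{1-s}I_\ell'r\|_{\ell-1}$ differ from $\|\hh^{1-s}r^\circ\|_\ell$ by at most $Ch_\ell^{1-s}\|r^\bullet\|_\ell$.

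It remains to compare $Q_\ell'r$ and $Q_{\ell-1}'I_\ell'r$. Put $V=Q_\ell-I_\ell Q_{\ell-1}$. Then $V\phi$ vanishes on the large faces, and $\|V\phi\|_\ell\lesssim\|\phi\|_\Omega$. For $\phi\in H^1_0(\Omega)$,
\[
 V\phi=\big((Q_\ell-\pi_\ell)\phi+(\pi_\ell-I_\ell\pi_{\ell-1})\phi+I_\ell(\pi_{\ell-1}-Q_{\ell-1})\phi\big)^\bullet .
\]
So $\|V\phi\|_\ell\lesssim h_\ell\|\phi\|_1$, by \eqref{EQ:Qpi}, \eqref{IA2}, and \eqref{IA1}. Interpolation gives $\|V\phi\|_\ell\lesssim h_\ell^{1-s}\|\phi\|_{1-s}$. Therefore $\|V'r\|_{s-1}=\|V'r^\bullet\|_{s-1}\lesssim h_\ell^{1-s}\|r^\bullet\|_\ell$.
\end{proof}

\begin{lemma}\label{LEM:twolevel}
For $r\in M_\ell$,
\[
 \big|\,\|r\|_{*,\ell}^2-\|I_\ell'r\|_{*,\ell-1}^2\big|\lesssim h_\ell^{2s}N_{\ell,s}(r)^2 .
\]
\end{lemma}

\begin{proof}
Abbreviate $\mathsf N=N_{\ell,s}(r)$. The two squared norms are the maxima of
\[
 \Phi_\ell(\mu)=2\langle r,\mu\rangle_\ell-a_\ell(\mu,\mu),\qquad
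 \Phi_{\ell-1}(\eta)=2\langle r,I_\ell\eta\rangle_\ell-a_{\ell-1}(\eta,\eta).
\]
Fix $k\in\{\ell-1,\ell\}$. By Lemmas~\ref{LEM:dreg} and~\ref{LEM:transfer}, the maximizer of $\Phi_k$ has the form $\pi_kU+z$ with $\|U\|_{H^{1+s}}+\|\hh^{-1-s}z\|_k\lesssim\mathsf N$. Define $\mu_j=\pi_jU+z^\circ\in M_j$ for both $j=\ell-1$ and $j=\ell$. By \eqref{EQ:inverse},
\begin{equation}\label{EQ:nearmax}
 \max\Phi_k-\Phi_k(\mu_k)=\|z^\bullet\|_{a_k}^2\lesssim h_\ell^{2s}\mathsf N^2 .
\end{equation}

On the boundary of a cell with $h_T>\kappa h_\ell$, the functions $\mu_\ell$ and $\mu_{\ell-1}$ coincide. On all other cells $z^\circ$ vanishes, and these cells cover the same region on both levels. Consequently,
\[
 a_\ell(\mu_\ell,\mu_\ell)-a_{\ell-1}(\mu_{\ell-1},\mu_{\ell-1})
 =\sum_{\substack{T\in\mesh_\ell\\h_T\le\kappa h_\ell}}e_T(U,U)-\sum_{\substack{T\in\mesh_{\ell-1}\\h_T\le\kappa h_\ell}}e_T(U,U).
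\]
By \eqref{EQ:eT} and \eqref{EQ:osc}, this has modulus $\lesssim h_\ell^{2s}\mathsf N^2$. Next,
\[
 \mu_\ell-I_\ell\mu_{\ell-1}=\big((\pi_\ell-I_\ell\pi_{\ell-1})U-I_\ell z^\circ\big)^\bullet
\]
has norm $\lesssim h_\ell^{1+s}\mathsf N$, by \eqref{IA2} and \eqref{IA1}. Since $\|r^\bullet\|_\ell\le h_\ell^{s-1}\mathsf N$, we obtain
\[
 |\Phi_\ell(\mu_\ell)-\Phi_{\ell-1}(\mu_{\ell-1})|\lesssim h_\ell^{2s}\mathsf N^2 .
\]
Together with \eqref{EQ:nearmax}, this shows that $\max\Phi_k$ exceeds the other maximum by at most $Ch_\ell^{2s}\mathsf N^2$. Both choices of $k$ are allowed, so the lemma follows.
\end{proof}

\subsection{Smoothing}
For $\ell\ge1$ and $r\in M_\ell$, let $x=x^n$ be the result of pre-smoothing. Set
\begin{equation}\label{EQ:D}
 \bar r=r-A_\ell x,\qquad D^2=2\langle r,x\rangle_\ell-a_\ell(x,x)=\|r\|_{*,\ell}^2-\|\bar r\|_{*,\ell}^2 .
\end{equation}
Thus $D^2$ is the error energy removed by pre-smoothing.

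\begin{lemma}\label{LEM:smooth}
The quantity $D^2$ is nonnegative, and
\[
 \|x\|_{a_\ell}\lesssim D\lesssim n^{1/2}\|\hh r\|_\ell,\qquad
 h_\ell\|[\bar r]_{mh_\ell}\|_\ell\lesssim n^{-1/2}D .
\]
Moreover,
\begin{equation}\label{EQ:Brec}
 \langle B_\ell r,r\rangle_\ell=D^2+\langle B_{\ell-1}I_\ell'\bar r,I_\ell'\bar r\rangle_{\ell-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e\in M^{\rm act}_\ell$ solve $a_\ell(e,\cdot)=\langle r,\cdot\rangle_\ell$ on $M_\ell^{\rm act}$. Let $K=1-R_\ell A_\ell$ on this space, let $K^*$ be its $a_\ell$-adjoint, and put $W=K^*K$. By \eqref{SM}, $0\le W\le1$. Continue the pre-smoothing iteration for one more step. Its error propagators alternate between $K$ and $K^*$, so $\|e-x^i\|_{a_\ell}^2=a_\ell(W^ie,e)$. The decrements
\[
 d_i=\|e-x^{i-1}\|_{a_\ell}^2-\|e-x^i\|_{a_\ell}^2=a_\ell(W^{i-1}(1-W)e,e)
\]
are therefore nonnegative and nonincreasing, and $D^2=d_1+\dots+d_n$. Let $r^i$ be the active part of $r-A_\ell x^i$. Then \eqref{SM} gives $d_{i+1}\simeq\|\hh r^i\|_\ell^2$. The inequalities $nd_{n+1}\le D^2\le nd_1$ and $\hh\ge h_\ell$ prove the bound for $\bar r$ and the upper bound for $D$.

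Let $j=\lfloor n/2\rfloor$. Then $x^{2j}=(1-W^j)e$. Since $(1-W^j)^2\le1-W^{2j}$, we have $\|x^{2j}\|_{a_\ell}\le D$. If $n$ is odd, \eqref{EQ:inverse} and \eqref{SM} give $\|x^n-x^{n-1}\|_{a_\ell}^2\lesssim\|\hh r^{n-1}\|_\ell^2\lesssim d_n\le D^2$. Hence $\|x\|_{a_\ell}\lesssim D$.

Finally, write $x=Sr$. Since $R_\ell^{2n+1-i}=(R_\ell^i)'$, post-smoothing produces $y^n=y^0+S'(r-A_\ell y^0)$. Hence
\[
 \langle y^n,r\rangle_\ell=\langle y^0,\bar r\rangle_\ell+\langle r,x\rangle_\ell .
\]
Inserting the definition of $y^0$ gives \eqref{EQ:Brec}.
\end{proof}

\subsection{Proofs of Theorems~\ref{TH:main} and~\ref{TH:quasi}}
Let $r_L\in M_L$, and follow the residual down the V-cycle. For $\ell=L,\dots,1$, let $x_\ell$, $\bar r_\ell$, and $D_\ell$ be the quantities in \eqref{EQ:D} for $r=r_\ell$, and set $r_{\ell-1}=I_\ell'\bar r_\ell$. On level $0$, put $x_0=A_0^{-1}r_0$, $\bar r_0=0$, and $D_0=\|x_0\|_{a_0}$. By \eqref{EQ:Brec} and \eqref{EQ:D},
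\begin{gather}
 \langle B_Lr_L,r_L\rangle_L=\sum_{\ell=0}^LD_\ell^2,\label{EQ:sumD}\\
 \|r_L\|_{*,L}^2-\sum_{\ell=0}^LD_\ell^2=\sum_{\ell=1}^L\big(\|\bar r_\ell\|_{*,\ell}^2-\|I_\ell'\bar r_\ell\|_{*,\ell-1}^2\big).\notag
\end{gather}
Put $b_\ell=h_\ell^sN_{\ell,s}(\bar r_\ell)$, so that $b_0=0$. Lemma~\ref{LEM:twolevel} gives
\begin{equation}\label{EQ:defect}
 \big|\langle(A_L^{-1}-B_L)r_L,r_L\rangle_L\big|\lesssim\sum_{\ell=1}^Lb_\ell^2 .
\end{equation}
We claim that
\begin{equation}\label{EQ:recursion}
 b_\ell\le\gamma^sb_{\ell-1}+Cn^{-s/2}(D_\ell+D_{\ell-1}),\qquad1\le\ell\le L .
\end{equation}

Let $k=\ell-1$ and
\[
 y=A_kx_k=I_\ell'\bar r_\ell-\bar r_k .
\]
Lemmas~\ref{LEM:norms} and~\ref{LEM:smooth} give $\|\hh y\|_k\le N_{k,0}(y)\simeq\|x_k\|_{a_k}\lesssim D_k$. We estimate $\|y\|_k$ separately on two sets of faces. On the faces with $h_F>mh_\ell$, we use $m\ge\sqrt n$ to get
\[
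 \|y-[y]_{mh_\ell}\|_k\le(mh_\ell)^{-1}\|\hh y\|_k\lesssim h_\ell^{-1}n^{-1/2}D_k .
\]
On the remaining faces, both residuals have been smoothed. By \eqref{EQ:restrict}, $m\ge\kappa$, $h_\ell\le h_k$, and Lemma~\ref{LEM:smooth},
\[
 \|[y]_{mh_\ell}\|_k\lesssim\|[\bar r_\ell]_{mh_\ell}\|_\ell+\|[\bar r_k]_{mh_k}\|_k\lesssim h_\ell^{-1}n^{-1/2}(D_\ell+D_k).
\]
For $k=0$ the term with $\bar r_k$ is zero. Lemma~\ref{LEM:norms} now yields
\[
 N_{k,s}(y)\lesssim N_{k,0}(y)^{1-s}\|y\|_k^s\lesssim h_\ell^{-s}n^{-s/2}(D_\ell+D_k).
\]
By Lemma~\ref{LEM:transfer} and the triangle inequality,
\[
 N_{\ell,s}(\bar r_\ell)\le N_{k,s}(\bar r_k)+N_{k,s}(y)+Ch_\ell^{1-s}\|\bar r_\ell^\bullet\|_\ell .
\]
The last term is $\lesssim h_\ell^{-s}n^{-1/2}D_\ell$ by Lemma~\ref{LEM:smooth}. Multiplying by $h_\ell^s$ and using $h_\ell\le\gamma h_k$ proves \eqref{EQ:recursion}.

Taking Euclidean norms over $\ell$ in \eqref{EQ:recursion}, we find
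\[
 (1-\gamma^s)\Big(\sum_{\ell=1}^Lb_\ell^2\Big)^{1/2}\le2Cn^{-s/2}\Big(\sum_{\ell=0}^LD_\ell^2\Big)^{1/2}.
\]
Combining this with \eqref{EQ:sumD} and \eqref{EQ:defect}, and choosing $r_L=A_L\mu$, proves \eqref{EQ:main}. If $C_*n^{-s}<1$, then \eqref{EQ:main} implies
\[
 a_L(B_LA_L\mu,\mu)\le(1-C_*n^{-s})^{-1}a_L(\mu,\mu).
\]
Inserting this back into \eqref{EQ:main} gives \eqref{EQ:contraction}.\qed

\subsection{Proof of Proposition~\ref{PR:cost}}
Every active face on level $\ell$ belongs to a cell with $h_T\le mh_\ell$, so it suffices to count these cells. By \ref{H1} and repeated use of \ref{H2}, the meshes $\mesh_\ell$ and $\mesh_L$ have the same cells of diameter greater than $\kappa h_\ell$. By \ref{H1}, a given $T\in\mesh_L$ satisfies $\kappa h_\ell<h_T\le mh_\ell$ for at most $C(1+\log n)$ levels.

The cells of $\mesh_\ell$ with $h_T\le\kappa h_\ell$ have volume $\gtrsim h_\ell^d$. They cover the same region as the cells $K\in\mesh_L$ with $h_K\le\kappa h_\ell$. Their number, summed over all levels, is therefore
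\[
 \lesssim\sum_{K\in\mesh_L}|K|\sum_{\ell:\,h_\ell\ge h_K/\kappa}h_\ell^{-d}\lesssim\sum_{K\in\mesh_L}|K|h_K^{-d}\lesssim\#\mesh_L .\qed
\]

\section{Verification of assumptions for HHO}\label{SEC:hho}

\subsection{The local forms}
Fix $p\ge0$ and a cell degree $p'\in\{p,p+1\}$. Let $M_F$ contain the constants and $\nabla\poly_{p+1}\cdot\nu$. This holds for $\poly_p(F)$ on planar faces and for the spaces used in \cite{BM26} on non-planar ones. For $(v,\mu)\in\poly_{p'}(T)\times M_{\partial T}$, the reconstruction $\theta_T(v,\mu)\in\poly_{p+1}(T)$ has the same mean as $v$ and satisfies
\[
 (\nabla\theta_T(v,\mu),\nabla w)_T=-(v,\Delta w)_T+(\mu,\nabla w\cdot\nu)_{\partial T}\qquad\forall w\in\poly_{p+1}(T).
\]
With $\underline w=(\Pi^{p'}w,\pi_Tw)$, integration by parts shows that $\theta_T\underline w=w$ for $w\in\poly_{p+1}(T)$.

The hybrid form is $\underline a_T=(\nabla\theta_T\,\cdot,\nabla\theta_T\,\cdot)_T+\underline s_T$. The stabilization $\underline s_T$ is symmetric, positive semidefinite, and subject to the usual conditions
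\begin{gather}
 \underline a_T((v,\mu),(v,\mu))\simeq\|\nabla v\|_T^2+h_T^{-1}\|\pi_Tv-\mu\|_{\partial T}^2,\label{EQ:S1}\\
 \underline s_T(\underline w,\cdot)=0\qquad\forall w\in\poly_{p+1}(T).\label{EQ:S2}
\end{gather}
For $p'=p$ on regular polytopal meshes, this is \cite[Assumption~2.4]{DD20}, which covers the classical stabilization.

On every mesh satisfying \ref{M1}, one can take $p'=p+1$ and the stabilization $h_T^{-1}\|\pi_Tv-\mu\|_{\partial T}^2$. Then \eqref{EQ:S2} is clear. Moreover,
\[
 (\nabla(\theta_T(v,\mu)-v),\nabla w)_T=(\mu-\pi_Tv,\nabla w\cdot\nu)_{\partial T}
\]
gives $\|\nabla(\theta_T(v,\mu)-v)\|_T\lesssim h_T^{-1/2}\|\mu-\pi_Tv\|_{\partial T}$, and \eqref{EQ:S1} follows.

The local solver $\mathcal U_T\mu$ is the minimizer of $v\mapsto\underline a_T((v,\mu),(v,\mu))$. The condensed form is $a_T(\rho,\mu)=\underline a_T((\mathcal U_T\rho,\rho),(\mathcal U_T\mu,\mu))$.

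\begin{lemma}\label{LEM:hho}
Under \ref{M1}, \eqref{EQ:S1}, and \eqref{EQ:S2}, the form $a_T$ satisfies \eqref{HM1} and \eqref{HM2}. Moreover, $\mathcal U_T\pi_Tq=\Pi^{p'}q$ for all $q\in\poly_1(T)$.
\end{lemma}

\begin{proof}
Choosing $v=\bar\mu_T$ in the minimization gives $a_T(\mu,\mu)\lesssim|\mu|_T^2$. Conversely, let $v=\mathcal U_T\mu$ and let $c$ be its mean on $T$. Then
\[
 h_T^{1/2}|\mu|_T\le\|\mu-c\|_{\partial T}\le\|\mu-\pi_Tv\|_{\partial T}+\|v-c\|_{\partial T}.
\]
By \ref{M1} and \eqref{EQ:S1}, the right-hand side is $\lesssim h_T^{1/2}a_T(\mu,\mu)^{1/2}$. This proves \eqref{HM1}. For affine $q$, condition \eqref{EQ:S2} gives
\[
 \underline a_T(\underline q,(v,\mu))=(\nabla q,\nabla\theta_T(v,\mu))_T=(\mu,\nabla q\cdot\nu)_{\partial T}.
\]
Taking $\mu=0$ shows that $\mathcal U_T\pi_Tq=\Pi^{p'}q$. Taking $v=\mathcal U_T\mu$ then gives \eqref{HM2}.
\end{proof}

\subsection{The smoothers}\label{SEC:smoothers}
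The scaled Richardson smoother $R_\ell=\omega\hh^2$ satisfies \eqref{SM} for every sufficiently small fixed $\omega>0$, by \eqref{EQ:inverse}.

Now suppose that the faces are planar and that $\dim M_{\partial T}$ is uniformly bounded. Consider Gauss--Seidel on the active faces, either by face blocks or pointwise in $L^2(F)$-orthogonal bases. A planar face has $|F|\le|\partial T|/2$, because $\int_{\partial T}\nu=0$. Hence $|\mu|_T^2\ge\frac12h_T^{-1}\|\mu\|_F^2$ for $\mu$ supported on $F$. The diagonal part $\mathsf D$ of the active matrix thus satisfies $\langle\mathsf D\mu,\mu\rangle_\ell\simeq\|\hh^{-1}\mu\|_\ell^2$.

Let $R$ be a forward or backward sweep, and put $x=Rr$. Then $r$ is obtained by applying a triangular part of the active matrix to $x$, and
\[
 2\langle r,x\rangle_\ell-a_\ell(x,x)=\langle\mathsf Dx,x\rangle_\ell\simeq\|\hh^{-1}x\|_\ell^2 .
\]
The left-hand side is at most $2\|\hh r\|_\ell\|\hh^{-1}x\|_\ell$, which gives the second inequality in \eqref{SM}. Each row has a bounded number of entries, so $\|\hh r\|_\ell\lesssim\|\hh^{-1}x\|_\ell$. This gives the first.

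\section{Injection operators for HHO}\label{SEC:inj}

On a coarse cell $K$, let $\Theta_K\eta=\theta_K(\mathcal U_K\eta,\eta)$. If $p'\ge1$, we also allow $\Theta_K\eta=\mathcal U_K\eta$. Let $\Theta\eta$ be the resulting piecewise polynomial on $\mesh_{\ell-1}$, and let $\Pi_\ell^{p+1}$ be the cellwise $L^2$ projection on $\mesh_\ell$. For an interior face $F$ of $\mesh_\ell$, define
\begin{equation}\label{EQ:injection}
 (I_\ell\eta)|_F=\begin{cases}\eta|_F&\text{if $F$ is large},\\[2pt]
 \pi_F\avg{\Pi_\ell^{p+1}\Theta\eta}&\text{if $F$ is small}.\end{cases}
\end{equation}
On nested meshes the projection $\Pi_\ell^{p+1}$ has no effect. The second line then gives the operators of \cite{DHM21a} that are called $I^3_\ell$ and $I^2_\ell$ in \cite{DDKMR24}. Projection onto the fine cells was proposed for non-nested meshes in \cite{DHM21b}.

\begin{lemma}\label{LEM:inj}
Under \ref{M1}, \ref{M2}, \ref{H1}, \ref{H2}, \eqref{EQ:S1}, and \eqref{EQ:S2}, the operator \eqref{EQ:injection} satisfies \eqref{IA1} and \eqref{IA2} with $\kappa'=\kappa/\varrho$.
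\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{EQ:Theta}
 \|\Theta_K\eta\|_K\lesssim h_K^{1/2}\|\eta\|_{\partial K},\qquad\Theta_K\pi_Kq=q\quad\forall q\in\poly_1(K).
\end{equation}
The identity follows from Lemma~\ref{LEM:hho} and $\theta_K\underline q=q$. For the bound, let $u=\mathcal U_K\eta$. By \eqref{EQ:S1} and \eqref{HM1},
\[
 \|\nabla u\|_K+\|\nabla\theta_K(u,\eta)\|_K+h_K^{-1/2}\|\pi_Ku\|_{\partial K}\lesssim h_K^{-1/2}\|\eta\|_{\partial K}.
\]
The functions $u$ and $\pi_Ku$ have the same mean on $\partial K$, and $u$ and $\theta_K(u,\eta)$ have the same mean on $K$. So \ref{M1} gives the bound in \eqref{EQ:Theta}.

Let $T\in\mesh_\ell$ have a small face. Then $h_T\le\kappa'h_\ell$. By \ref{H2}, every coarse cell $K$ that overlaps $T$ either equals $T$ or has $h_K\le\kappa h_\ell$. In both cases $h_K\le\kappa'h_\ell$. Since $h_T^{1/2}\|\Pi^{p+1}_\ell\Theta\eta\|_{\partial T}\lesssim\|\Theta\eta\|_T$, summing \eqref{EQ:Theta} over these coarse cells proves \eqref{IA1}.

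For \eqref{IA2}, put $w=\Theta\pi_{\ell-1}v$. By \eqref{EQ:Theta} and \eqref{EQ:local}, we have $\|v-w\|_K\lesssim h_K\osc_K(v)$ on coarse cells. The difference $\pi_\ell v-I_\ell\pi_{\ell-1}v$ vanishes on large faces and equals $\pi_F\avg{v-\Pi_\ell^{p+1}w}$ on small ones. For $T$ as above, write $v-\Pi_\ell^{p+1}w=(v-q_T)+\Pi_\ell^{p+1}(q_T-w)$. This gives
\[
 h_T^{1/2}\|v-\Pi_\ell^{p+1}w\|_{\partial T}\lesssim h_T\osc_T(v)+\|v-w\|_T .
\]
All cells involved have diameter at most $\kappa'h_\ell$. Thus \eqref{EQ:osc} on the two levels proves \eqref{IA2}.
\end{proof}

Theorems~\ref{TH:main} and~\ref{TH:quasi} therefore apply to HHO methods of every fixed degree $p\ge0$. For $p=p'=0$ the higher-order reconstruction is needed in \eqref{EQ:injection}, because $\mathcal U_K$ does not reproduce affine functions.

\section{Divergence under global refinement of a graded mesh}\label{SEC:div}

The idea behind Theorem~\ref{TH:div} is as follows. A source at the center of a geometrically graded mesh sends a unit flux through $N$ similar rings. The coarse discretization overestimates the resistance of every ring by the same factor, and $n$ smoothing steps cannot correct this when $N\gg n$.

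\begin{proof}[Proof of Theorem~\ref{TH:div}]
\emph{The meshes.} Let $\sigma\in(0,\frac12]$ and $\Omega_j=\sigma^j\Omega$. For $j=1,\dots,N$, the ring $\Omega_{j-1}\setminus\overline\Omega_j$ consists of four trapezoids. Cut each trapezoid along a diagonal, in the same way in all rings, and cut $\Omega_N$ into two triangles. This is $\mesh_0^N$. Its shape regularity depends only on $\sigma$. Below, $C_p$ depends only on $p$. All other constants may depend on $\sigma$, but not on $N$ or $n$.

Let $\varphi$ be the polar angle. On each triangle of $\mesh_1^N$ outside $\Omega_N$, let $\tau$ be the rotated gradient of the linear interpolant of a branch of $\varphi/(2\pi)$. Set $\tau=0$ in $\Omega_N$. The field $\tau$ is piecewise constant. Its normal component is continuous across all interior edges except those on $\partial\Omega_N$, through which its total flux is $\pm1$. The integral of $|\tau|^2$ is the same over every ring, and it tends to $(2\pi)^{-1}\log(1/\sigma)$ under uniform refinement. We fix the number of refinements so that $\|\tau\|_\Omega^2\le N\log(1/\sigma)$.

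\emph{The residual.} Define $r\in M_1$ by
\[
 \langle r,\mu\rangle_1=\sum_{T\in\mesh_1^N}(\mu,\tau|_T\cdot\nu)_{\partial T}.
\]
Only the edges on $\partial\Omega_N$ contribute. We choose the sign of $\tau$ so that $\langle r,\mu\rangle_1=1$ if $\mu=1$ on $\partial\Omega_N$. By scale invariance in two dimensions, $\|\hh r\|_1\lesssim1$. Apply \eqref{HM2} on each cell with $q(x)=\tau|_T\cdot x$. Since $a_T(\pi_Tq,\pi_Tq)=\|\tau\|_T^2$, the Cauchy--Schwarz inequality gives $\langle r,\mu\rangle_1\le\|\tau\|_\Omega\|\mu\|_{a_1}$. Thus
\begin{equation}\label{EQ:fine}
 \langle A_1^{-1}r,r\rangle_1\le N\log(1/\sigma).
\end{equation}
In this proof, $\|\cdot\|_1$ denotes the skeletal norm on level $1$.

\emph{A coarse function of small energy.} On each coarse edge $F$, let $\eta\in M_0$ equal the largest $j\le N$ with $F\subset\overline\Omega_j$. Then $\eta$ is constant on the boundary of every triangle, except for the four triangles in each ring $j$ that have an edge on $\partial\Omega_j$.

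Let $T$ be one of these. Let $\lambda$ be its barycentric coordinate that vanishes on this edge, and put $w=\mathsf L_{p+1}(1-2\lambda)$, where $\mathsf L_{p+1}$ is the Legendre polynomial of degree $p+1$. This is the edge function familiar from higher-order Crouzeix--Raviart elements. It equals $1$ on the edge in $\partial\Omega_j$ and is orthogonal to $\poly_p$ on the other two edges. Hence $\eta=j-1+\pi_Tw$ on $\partial T$. By \eqref{EQ:S2},
\[
 a_T(\eta,\eta)\le\underline a_T(\underline w,\underline w)=\|\nabla w\|_T^2 .
\]
Since $|T|\,|\nabla\lambda|^2=\sigma/(1-\sigma)\le2\sigma$, summation gives
\begin{equation}\label{EQ:coarse}
 a_0(\eta,\eta)\le C_p\sigma N .
\end{equation}

By \eqref{EQ:Theta}, the reconstruction $\Theta\eta$ equals $j+O(1)$ in ring $j$ and equals $N$ in $\Omega_N$. So $I_1\eta=j+O(1)$ uniformly on the fine edges in the closure of ring $j$, and $I_1\eta=N+O(1)$ on those in $\overline\Omega_N$. Each ring contains a fixed number of fine cells. Therefore
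\[
 \langle r,I_1\eta\rangle_1\ge N-C,\qquad\|I_1\eta\|_{a_1}\lesssim\sqrt N .
\]

\emph{The lower bound.} With all faces active, the bounds $\|x\|_{a_1}\lesssim D\lesssim\sqrt n\,\|\hh r\|_1$ and the identity \eqref{EQ:Brec} of Lemma~\ref{LEM:smooth} do not use \ref{H2}. They give $\|x\|_{a_1}\lesssim\sqrt n$, and hence
\[
 \langle\bar r,I_1\eta\rangle_1=\langle r,I_1\eta\rangle_1-a_1(x,I_1\eta)\ge N-C\sqrt{nN}.
\]
For $N$ large compared with $n$, it follows from \eqref{EQ:Brec} and \eqref{EQ:coarse} that
\[
 \langle B_1r,r\rangle_1\ge\|I_1'\bar r\|_{*,0}^2\ge\frac{\langle\bar r,I_1\eta\rangle_1^2}{a_0(\eta,\eta)}\ge\frac{(N-C\sqrt{nN})^2}{C_p\sigma N}.
\]
Dividing by the bound \eqref{EQ:fine}, we obtain
\[
 \liminf_{N\to\infty}\lambda_{\max}(B_1A_1)\ge\frac1{C_p\,\sigma\log(1/\sigma)} .
\]
The right-hand side exceeds $\Lambda$ if $\sigma$ is small enough.
\end{proof}

\begin{remark}
The failure is due to the hierarchy and not to the fine mesh. Coarsen $\mesh_1^N$ instead by merging all cells inside $\Omega_\ell$ into a single polygon, for $\ell=N-1,\dots,0$. This hierarchy satisfies \ref{M1}, \ref{M2}, \ref{H1}, and \ref{H2} with $h_\ell\simeq\sigma^\ell$, uniformly in $N$. Theorem~\ref{TH:main} then gives uniform convergence for large fixed $n$.
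\end{remark}

\subsection*{Conclusions}
With a fixed, sufficiently large number of local smoothing steps, the homogeneous V-cycle converges uniformly on shape-regular graded polytopal meshes, provided that coarsening proceeds scale by scale from the smallest cells. Without such a condition it can diverge even under full elliptic regularity. We have not determined the best exponent $s$ on graded meshes or the dependence of the smoothing threshold on the polynomial degree.

\end{document}
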